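\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\clog}[1]{\lceil \log #1 \rceil}
\newcommand{\ceps}{\lceil 1/\eps \rceil}
\newcommand{\Reduce}{\textup{\textsc{Reduce}}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\alg}{ALG}

\begin{document}
\title{Fully-Dynamic Coresets without Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A coreset is a small reweighted subset of the input on which every solution
  has nearly its original cost.  Henzinger and Kale~\cite{HK20} showed that any
  static coreset construction for a linear cost function can be made fully
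  dynamic, with $O(\log n)$ static calls on coreset-sized inputs per update in
  the worst case.  Their proof divides time into phases, sweeps a tree with
  refresh pointers, and tracks the denominators of the weights from one phase to
  the next.

  We prove the same theorem, with the same parameters, without these devices.
  The proof rests on two short lemmas.  First, insertions and deletions by
  themselves recompute every node of a complete binary tree before $n$ can
  double or halve.  Second, all weights can simply be rounded down to a grid
  before each static call.  The same proof covers static algorithms with
  fractional output weights, which previously needed a separate argument.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Many optimization problems on point sets, clustering problems in particular, can
be solved approximately on a small summary of the data.  Let $U$ be a universe of
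points and $Q$ a space of feasible solutions.  A \emph{weighted set} $X$ is a
finite subset of $U$ with positive weights $w(p)$.  We consider \emph{linear}
cost functions,
\[
  \cost(S,X)=\sum_{p\in X} w(p)\,f(S,p), \qquad S\in Q,\quad f\ge 0\,.
\]
In $k$-median, for instance, $S$ is a set of $k$ centers and $f(S,p)$ is the
distance from $p$ to $S$; in $k$-means it is the squared distance.  A reweighted
subset $C$ of $X$ is an \emph{$\eps$-coreset} of $X$ if
\[
  (1-\eps)\cost(S,C)\le\cost(S,X)\le(1+\eps)\cost(S,C)
  \qquad\text{for all } S\in Q\,.
\]

A \emph{fully-dynamic} algorithm has to keep a coreset available while points are
inserted, deleted, and reweighted.  Its bounds refer to the current number $n$ of
points, of which it has no estimate in advance.  We give a simpler proof of the
main theorem of Henzinger and Kale.  Here is an informal version; the exact
statement is Theorem~\ref{thm:main}.

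\begin{theorem}[\cite{HK20}, informal]
  \label{thm:informal}
  Suppose that, from $n_s$ points with integer weights of total $W_s$, a static
  algorithm computes in time $t(n_s,\eps,\lambda,W_s)$ a set of size
  $s(\eps,\lambda,W_s)$ and total weight at most $(1+\delta)W_s$ that is an
  $\eps$-coreset with probability $1-\lambda$.  Then a set of size about
  $s(\eps,\lambda,W)$ with the same guarantee can be maintained for a
  fully-dynamic input with rational weights, in worst-case update time about
  \[
    \log n\cdot t\Bigl(s\Bigl(\frac{\eps}{\log n},\frac{\lambda}{n},W\Bigr),
      \frac{\eps}{\log n},\frac{\lambda}{n},W\Bigr),
    \qquad W=(1+\delta)^{\log n+O(1)}\poly(n)/\eps\,.
  \]
\end{theorem}

The bounds of~\cite{HK20} for $k$-median and $k$-means then follow by
substitution, with slightly smaller logarithmic factors
(Corollary~\ref{cor:kmed}).

\paragraph{Our technique}
We keep the data structure of~\cite{HK20}: a complete binary tree with the points
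at its leaves, in which each internal node stores a coreset of the union of its
children's sets.  Two difficulties account for most of the original proof.

The first is that a node needs accuracy about $\eps/\log n$ and failure
probability about $\lambda/n$, so a set computed long ago might have been
computed for the wrong $n$.  We show that this never happens.  Number the nodes
as in a heap.  An update between sizes $j$ and $j+1$ changes node $j$, and hence
all of its ancestors.  Since node $v$ lies above $2v,4v,8v,\dots$, it is
recomputed whenever the size passes one of these numbers.  So every call may just
use the current $n$.

The second is that the static algorithm wants integer weights of moderate size,
while repeated merging compounds denominators.  We round every weight down to a
multiple of $1/D$ before every call, where $D=\poly(n)/\eps$ depends only on the
current $n$.  This may distort a small coreset weight badly, or erase it.  But
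every coreset point is also an input point, of input weight at least
$1/\poly(n)$, so the loss is negligible compared with the cost of the
\emph{input}.  Thus denominators never accumulate, and sets computed at different
times need no common denominator.

\paragraph{Adaptivity and space}
Outside their theorem, Henzinger and Kale also mention an adaptive adversary and
linear space.  Sections~\ref{sec:adaptive} and~\ref{sec:space} treat these by two
small modifications.  The proof of Theorem~\ref{thm:main} uses neither.

\paragraph{Comparison to prior work}
Trees of coresets go back to the merge-and-reduce method~\cite{BS80,HM04}.
Agarwal, Har-Peled, and Varadarajan~\cite{AHV04} and Har-Peled and
Mazumdar~\cite{HM04} support deletions in amortized time by periodic rebuilding,
and graph sparsification~\cite{EGIN97} uses a similar tree.  The tree used here,
its update rules, the final call at the root, and the accuracy and failure
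parameters are all taken from~\cite{HK20}.  The later account by Henzinger,
Saulpic, and Sidl~\cite{HSS23} also uses phases, and refers to~\cite{HK20} for
the worst-case bound.  Bateni et al.~\cite{BEJM21} keep a related tree for
$k$-center in step with $n$ by rebuilding it in the background.

Our contribution is to observe that no rebuilding or refreshing is needed
(Lemma~\ref{lem:fresh}) and that one rounding rule serves the whole tree
(Lemma~\ref{lem:step}).  Both observations have familiar relatives.  The leaves
are split in round-robin order, like the buckets in Litwin's linear
hashing~\cite{Lit80}.  Scaling and rounding \emph{input} weights is
standard~\cite{HK20,CSS21}, and Wang et al.~\cite{WWXZ26} charge the error of
encoding the nodes of a streaming merge-and-reduce tree to the cost of the whole
input.

\subsection{Further Related Work}
Faster dynamic algorithms are known for particular problems.  Examples are the
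coresets of Chan~\cite{Cha09} for extent measures, those of Dupr\'e la Tour,
Henzinger, and Saulpic~\cite{DHS24} for $k$-median and $k$-means, and the
constant-factor clustering algorithms of Bhattacharya et al.~\cite{BCLP23} and
Fan~\cite{Fan26}.  These exploit the problem at hand, whereas
Theorem~\ref{thm:informal} applies to every linear cost function.

\section{Preliminaries}
\label{sec:prelim}
Fix $\eps,\lambda\in(0,1]$.  Logarithms are binary, and $N=8n$ throughout, so $N$
changes whenever $n$ does.

\paragraph{The computational model}
We follow~\cite{HK20}.  The input is initially empty.  At all times, every input
weight is a fraction with numerator and denominator at most $N^c$, for a constant
integer $c$.  (An input point of weight zero counts towards $n$ but is omitted
from all weighted sets.)  A machine word has $\Theta(\log N)$ bits, and a step of
the static algorithm on weights of $\mu$ words is charged $O(\mu)$ time.

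\paragraph{The static algorithm}
The algorithm $\alg_S$ receives parameters $\beta$ and $\gamma$ and a set of
$n_s$ points with integer weights of total $W_s$.  Within
$t(n_s,\beta,\gamma,W_s)\ge n_s$ steps it returns a reweighted subset with at
most $s(\beta,\gamma,W_s)$ points and total weight at most $(1+\delta)W_s$, where
$s\ge1$ and $\delta\ge0$.  With probability at least $1-\gamma$ the result is a
$\beta$-coreset of its input, in which case the call \emph{succeeds}.  The
functions $s$ and $t$ do not decrease when $n_s$ or $W_s$ grows or when $\beta$
or $\gamma$ shrinks.  The output weights are integers or, more generally,
fractions whose denominators fit in $O(1)$ words.

\medskip
We use $\alg_S$ only through the following procedure.
\begin{quote}
  $\Reduce(Y,\beta,\gamma)$: Let $D=N^{c+3}\ceps$.  Replace each weight $w$ of $Y$
  by $\lfloor Dw\rfloor$, dropping points whose weight becomes zero.  Run
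  $\alg_S$ with parameters $\beta,\gamma$ and fresh random bits.  Return its
  output with all weights divided by $D$.
\end{quote}

\begin{lemma}
  \label{lem:step}
  Let $X$ be a subset of the current input, with the input weights, and let $Y$
  be an $\alpha$-coreset of $X$.  Suppose that $\alpha\le1/3$ and
  $\eps/(6\clog N)\le\beta\le1/3$.  If $\Reduce(Y,\beta,\gamma)$ succeeds, then it
  returns an $(\alpha+2\beta)$-coreset of $X$.
\end{lemma}
\begin{proof}
  Let $Y'$ be $Y$ with each weight $w$ replaced by $\lfloor Dw\rfloor/D$.  By
  linearity, the returned set $Z$ is a $\beta$-coreset of $Y'$.  Fix $S\in Q$ and
  let $x,y,y',z$ be its costs on $X,Y,Y',Z$.  Each point of $Y$ loses less than
  $1/D$ in weight, and has weight at least $N^{-c}$ in $X$.  As
  $N^3\ge24\clog N$, this gives
  \[
    0\le y-y'\le \frac{N^c}{D}\,x\le\frac{\beta}{4}\,x\,.
  \]
  Hence $x\ge(1-\alpha)y\ge(1-\alpha)(1-\beta)z\ge(1-\alpha-\beta)z$.  In the
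  other direction,
  \[
    x\le(1+\alpha)y\le(1+\alpha)\Bigl((1+\beta)z+\frac{\beta}{4}x\Bigr)
    \le\Bigl(1+\alpha+\frac{4\beta}{3}\Bigr)z+\frac{\beta}{3}x\,.
  \]
  The right-hand side is at most $16z/9+x/9$, so $x\le2z$.  Substituting this in
  the last term gives $x\le(1+\alpha+2\beta)z$.
\end{proof}

\section{A Dynamic Coreset}
\label{sec:dynamic}
The tree has nodes $1,\dots,2n-1$.  A node $v<n$ is internal, with children $2v$
and $2v+1$.  The nodes $n,\dots,2n-1$ are leaves and hold one input point each.
The height is $h=\clog n$.  Let $X_v$ be the weighted set of input points in the
subtree of $v$.  Every node stores a weighted set $C_v$, and $C_v=X_v$ at a leaf.

An update first changes the leaves.  Passing between sizes $0$ and $1$ creates or
removes the root; otherwise $j\ge1$ below.
\begin{itemize}
  \item \emph{Insertion, from size $j$ to $j+1$.}  Create leaves $2j$ and $2j+1$.
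  Move the point at $j$ to $2j$, and put the new point at $2j+1$.
  \item \emph{Deletion, from size $j+1$ to $j$.}  Swap the point to be deleted
  with the point at $2j+1$.  Move the point at $2j$ to $j$, and discard nodes
  $2j$ and $2j+1$.
  \item \emph{Weight change.}  Overwrite the weight in the point's leaf.
\end{itemize}
At most two leaves of the resulting tree are new or changed.  Using the new value
of $n$, we recompute the internal nodes above them, bottom-up and once each, by
\begin{equation}
  \label{eq:node}
  C_v\gets\Reduce\Bigl(C_{2v}\cup C_{2v+1},\ \frac{\eps}{6\clog N},\
    \frac{\lambda}{2N}\Bigr).
\end{equation}
Finally we output $\Reduce(C_1,\eps/3,\lambda/2)$, or the empty set if $n=0$.
This is the entire algorithm.

The latest call~\eqref{eq:node} at a currently internal node is said to be
\emph{live}.  Any change below $v$ causes $v$ to be recomputed, so $X_v$,
$C_{2v}$, and $C_{2v+1}$ are still what they were during the live call at $v$.
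The next lemma says that $n$ has not changed much either.

\begin{lemma}
  \label{lem:fresh}
  If a live call was made when the input had $m$ points, then $n/2<m<2n$.
\end{lemma}
\begin{proof}
  Let $v$ be the node of the call.  Since $v<m$, the number $m$ lies in
  $I=(2^iv,\,2^{i+1}v]$ for some integer $i\ge0$.  The size can leave $I$ only by
  an update between sizes $j$ and $j+1$ with $j=2^iv$ or $j=2^{i+1}v$.  Such a
  node $j$ lies in the subtree of $v$.  So this update either recomputes $v$, or
  makes $v$ a leaf, in which case $v$ is recomputed on becoming internal again.
  As the call is live, there has been no such update.  Hence $n$, like $m$, lies
  in $I$.
\end{proof}

We can now prove the theorem in its exact form.  The statement is that
of~\cite[Section~3]{HK20}, with their $n_p$ equal to $N$ and their constant $c''$
equal to $4c+8$, except that $\alg_S$ need not output integer weights.

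\begin{theorem}
  \label{thm:main}
  Let $\alg_S$ be as in Section~\ref{sec:prelim}, and put
  \[
    W=(1+\delta)^{\clog N}N^{4c+8}\ceps\,,\qquad
    s^*=s\Bigl(\frac{\eps}{6\clog{2N}},\frac{\lambda}{4N},W\Bigr).
  \]
  After each update of any sequence of updates with rational weights, the
  algorithm above outputs a weighted set of at most $s(\eps/3,\lambda/2,W)$
  points.  With probability at least $1-\lambda$, this set is an $\eps$-coreset
  of the current input.  The worst-case update time is
  \[
    O\left(t\Bigl(2s^*,\frac{\eps}{6\clog N},\frac{\lambda}{2N},W\Bigr)
      \cdot\mu\cdot\log N\right),
    \qquad\text{where }\ \mu=1+\log(1+\delta)+\frac{\log\eps^{-1}}{\log N}\,.
  \]
\end{theorem}
\begin{proof}
  By Lemma~\ref{lem:fresh}, the parameters $\beta=\eps/(6\clog{8m})$ and
  $\gamma=\lambda/(16m)$ of every live call satisfy
  \begin{equation}
    \label{eq:params}
    \frac{\eps}{6\clog{2N}}\le\beta\le\frac{\eps}{6h}\,,\qquad
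    \frac{\lambda}{4N}\le\gamma\le\frac{\lambda}{8n}\,.
  \end{equation}

  \emph{Quality.}  The update sequence determines which $n-1$ calls are live.  By
  \eqref{eq:params} and a union bound, these and the output call all succeed with
  probability at least $1-\lambda$.  Suppose they do.  The union of
  $\alpha$-coresets of disjoint sets is an $\alpha$-coreset of their union, as
  one sees by adding the defining inequalities.  So by Lemma~\ref{lem:step} each
  level adds at most $2\beta\le\eps/(3h)$ to the error, which is $0$ at the
  leaves.  Thus $C_1$ is an $(\eps/3)$-coreset of the input.  By
  Lemma~\ref{lem:step} with $\alpha=\beta=\eps/3$, the output is an
  $\eps$-coreset.

  \emph{Size.}  Whether or not it succeeds, $\Reduce$ multiplies the total weight
  by at most $1+\delta$.  So in the current update $\alg_S$ receives total weight
  at most
  \[
    (1+\delta)^h\cdot nN^c\cdot D\ \le\ (1+\delta)^{\clog n}N^{2c+4}\ceps\ =:\ W_n\,.
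  \]
  By Lemma~\ref{lem:fresh}, in every live call it received at most $W_{2n}$, and
  $W_{2n}\le W$ because $2N\le N^2$.  With~\eqref{eq:params}, this shows that
  $|C_v|\le s^*$ for all $v$.  Likewise, the output has at most
  $s(\eps/3,\lambda/2,W)$ points.

  \emph{Time.}  An update makes at most $2h+1$ calls.  Each has at most $2s^*$
  points, total weight at most $W$, and parameters no smaller than those
  in~\eqref{eq:node}.  Numbers up to $W$ occupy $O(\mu)$ words, so the runs of
  $\alg_S$ meet the stated bound.  For the rounding, store $C_v$ as the output of
  $\alg_S$ together with the size $m$ at the time of the call.  A stored weight
  $u$ is then rounded to $\lfloor u\,(n/m)^{c+3}\rfloor$, and a leaf weight $a/b$
  to $\lfloor Da/b\rfloor$.  Both take $O(\mu)$ time, since we only multiply and
  divide by numbers of $O(1)$ words.  Lastly, we keep the tree with pointers,
  reach node $j$ by following the binary digits of $j$, and find the leaf of a
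  point through a balanced search tree.  This adds $O(\log N)$ time.
\end{proof}

For $k$-median and $k$-means, Henzinger and Kale use the static algorithm of
Braverman, Feldman, and Lang~\cite{BFL16}, with the bounds on $s$, $t$, and
$\delta$ assumed below.  Its output weights are fractional, which is why they
need a second rounding scheme.  Here no further argument is required.

\begin{corollary}
  \label{cor:kmed}
  Let $k\ge2$ and $\eps,\lambda\ge1/\poly(n)$.  Suppose that $\alg_S$ is as in
  Section~\ref{sec:prelim}, with $\delta=O(1)$,
  \[
    s=O\bigl(\beta^{-2}k(\log k\log W_s+\log\gamma^{-1})\bigr),\qquad
    t=O\bigl(n_sk\log\gamma^{-1}\log\log W_s\bigr).
  \]
  Then the maintained set has $O(\eps^{-2}k\log k\log n)$ points, and the
  worst-case update time is $O(\eps^{-2}k^2\log k\log^5n\log\log n)$.
\end{corollary}
\begin{proof}
  In Theorem~\ref{thm:main} we have $\log W=O(\log n)$, $\mu=O(1)$, and
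  $s^*=O(\eps^{-2}k\log k\log^3n)$.
\end{proof}

\subsection{Adaptive Adversaries}
\label{sec:adaptive}
A union bound over the live calls presumes that the updates do not depend on the
random bits.  An adaptive adversary could have a node recomputed until a call
fails, and then leave that node alone.  To prevent this we limit the age of the
live calls.  We borrow from~\cite{HK20} the idea of recomputing two extra paths,
but choose them in bit-reversed order, a schedule known from oblivious
RAM~\cite{GGH13}.  The use of fresh randomness is as in the insertion-only
analysis of~\cite{BHM21}.

In the $\tau$th update, also recompute the internal nodes on the following two
root-to-leaf paths.  One begins with a left step and the other with a right step.
Both then turn left or right according to the binary digits of $\tau$, least
significant first.  (The counter $\tau$ may wrap around at the word size.)

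\begin{theorem}
  \label{thm:adaptive}
  With these two paths added, Theorem~\ref{thm:main} holds after the $T$th
  update, for every fixed $T$, even if each update is chosen with knowledge of
  the entire past of the data structure.
\end{theorem}
\begin{proof}
  Lemma~\ref{lem:fresh} remains valid, and an update makes at most $4h+1$ calls.
  The output call fails with probability at most $\lambda/2$.  It remains to
  prove the same bound for the event that some live call has failed.

  A call at depth $d$ in update $\tau\le T$ is \emph{recent} if $T-\tau<2^{d-1}$.
  The root is recomputed in every update, and an internal node at depth $d\ge1$
  at least once in every $2^{d-1}$ updates.  So all calls that are live at time
  $T$ are recent.

  Consider any execution, and let $d$ be the largest depth of a recent call.  An
  update makes at most four calls at each depth, so there are at most
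  $1+\sum_{i=1}^d4\cdot2^{i-1}<2^{d+2}$ recent calls.  The input had more than
  $2^d$ points during the one at depth $d$.  Any two recent calls are fewer than
  $2^{d-1}$ updates apart, so it had more than $2^{d-1}$ points during each of
  them.  Hence each has $\gamma<\lambda/2^{d+3}$, and their parameters $\gamma$
  sum to less than $\lambda/2$.

  Whether a call is recent is determined before it is made, and given the past it
  fails with probability at most its $\gamma$.  The expected number of failed
  recent calls is therefore at most $\lambda/2$.
\end{proof}

\subsection{Reducing the Space}
\label{sec:space}
As described, the tree stores up to $n$ weighted points on each level.  As
in~\cite{HK20}, one saves space by not compressing small sets.  Let
$\sigma(n)=s(\eps/(6\clog N),\lambda/(2N),W_n)$, and assume that the algorithm
can evaluate it.  This function is nondecreasing, and $\sigma(2n)\le s^*$.  When
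a node $v$ with at most $\sigma(n)$ leaves below it is due to be recomputed,
store nothing, and let $C_v=X_v$ be read from the leaves when needed.  By
Lemma~\ref{lem:fresh} this is a $0$-coreset of size at most $s^*$, so the proofs
above still apply.

By the same lemma, an internal node that does store a set has more than
$\sigma(\lceil n/2\rceil)$ leaves below it and stores at most $\sigma(2n)$
points.  A complete tree has $O(n/\sigma(\lceil n/2\rceil))$ such nodes.  So only
$O(n)$ weighted points are stored whenever $\sigma(2n)=O(\sigma(n))$, as is the
case in Corollary~\ref{cor:kmed}.

\end{document}
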